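# EXACTNESS OF CREDAL JUNCTION TREES FROM A SINGLE MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Credal Junction Tree (CJT) algorithm bounds probabilities in a Logical Credal Network by optimizing over one small table per cluster. It is exact because every feasible family of tables comes from a joint distribution that also satisfies the independence assertions left out of the program. The standard proof glues this joint together from conditional distributions, treats null separator cells, verifies the marginals inductively, and passes from factorization to the Markov property. In this paper, we replace these steps by one maximization. Among the nonnegative tables whose marginals are *at most* the given ones, we take one that maximizes mass plus entropy. It has the required marginals, since otherwise one entry could be raised. It has the required independences, since otherwise mass could be profitably exchanged among four entries. This proves the full exactness theorem, with evidence and with zero probabilities, using no result about graphical models.

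## 1 INTRODUCTION

Reasoning with logic and probability becomes expensive once a model needs a number for every possible world. Logical Credal Networks (LCNs) (Marinescu et al., 2022) are a case in point. They describe a set of distributions through probability intervals on formulas and through independence assertions, and direct inference on $n$ atoms is a nonlinear program in $2^n$ variables.

The CJT algorithm of Anonymous (2026) keeps only the marginals on the clusters of a junction tree and omits the assertions that follow from graph separation. The main theorem of that paper (Theorem 6, restated there as Theorem 8) says that the resulting bounds are exact. The work lies in recovering a joint distribution from the cluster tables. Its proof does so by the classical gluing construction (Vorob'ev, 1962; Dawid & Lauritzen, 1993), and then invokes the theorem that factorization implies the global Markov property.

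**Contribution.** We prove the same theorem without constructing the joint. It is well known that maximizing entropy under marginal constraints produces conditional independences. However, that argument presupposes a joint with the given marginals, which is the other half of what must be proved. The key idea is to relax the marginal equations to inequalities, so that the zero table is feasible, and to use a form of entropy that increases in every entry. One maximizer then settles both halves. Conditional distributions, null-cell conventions and factorization all drop out of the proof. Its only analytic tools are the existence of a maximum on a compact set and the sign of a derivative.

The Appendix contains the complete proofs.

## 2 BACKGROUND

### 2.1 LOGICAL CREDAL NETWORKS

Let $\mathbf V$ be a finite set of binary atoms. A *state* of $A\subseteq\mathbf V$ is a truth assignment to $A$, and a *table* on $A$ is a nonnegative function of its states. For $B\subseteq A$, the marginal $p\restriction B$ of a table $p$ is obtained by summing out $A\setminus B$. In particular, $p\restriction\varnothing$ is the total mass. We write $P(\cdot)$ for the mass that a table $p$ on $\mathbf V$ gives to an event.

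An LCN imposes two kinds of *constraints*. A *sentence* has one of the forms

$$\ell\le P(\varphi)\le u,\qquad\qquad \ell\,P(\psi)\le P(\varphi\wedge\psi)\le u\,P(\psi),\tag{1}$$

where $\varphi$ and $\psi$ are propositional formulas. An *assertion* $(X\perp\!\!\!\perp Y\mid S)$, for disjoint sets of atoms $X,Y,S$, requires

$$P(\mathbf x,\mathbf y,\mathbf s)\,P(\mathbf s)=P(\mathbf x,\mathbf s)\,P(\mathbf y,\mathbf s)\qquad\text{for all states }\mathbf x,\mathbf y,\mathbf s.\tag{2}$$

The *scope* of a constraint is the set of atoms it mentions. The set $\mathcal D_{\rm LCN}$ consists of the distributions on $\mathbf V$ that satisfy every constraint.

In a chain-graph LCN, the assertions come from the Local Markov Condition (Marinescu et al., 2022; Cozman, 2023) and $X$ is a single atom. It is then enough to impose (2) for $\mathbf x=1$, because the equations for $\mathbf x=0$ and $\mathbf x=1$ add up to an identity. The origin of the assertions plays no role below, so we allow any finite list.

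### 2.2 JUNCTION TREES AND THE CJT PROGRAM

Let $G^*$ be an undirected graph on $\mathbf V$. Let $T$ be a tree whose nodes, called *clusters*, are complete subsets of $G^*$ that together cover $\mathbf V$. In CJT, the graph $G^*$ is chordal and $T$ is a junction tree for it. The *running-intersection property* says that the clusters containing any given atom form a connected subtree. A family $q=(q_C)$ with one table per cluster is *consistent* if

$$q_C\restriction(C\cap D)=q_D\restriction(C\cap D)\qquad\text{for every edge }(C,D)\text{ of }T.\tag{3}$$

A constraint is *hosted* if its scope lies in a cluster, one such cluster being designated its host. An assertion $(X\perp\!\!\!\perp Y\mid S)$ is *separator-entailed* if every path of $G^*$ from $X$ to $Y$ meets $S$.

**Definition 1 (CJT program).** *The feasible set $\mathcal G$ consists of the consistent families of distributions in which each hosted constraint holds for the table of its host, except that any separator-entailed assertion may be omitted. For a query atom $a$ and evidence $\mathbf e$ whose atoms lie together in a cluster $C_a$, the program minimizes and maximizes*

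$$\rho_a(q)=q_{C_a}(a\wedge\mathbf e)\,/\,q_{C_a}(\mathbf e)$$

*over the $q\in\mathcal G$ with $q_{C_a}(\mathbf e)>0$. When there is no evidence, $\mathbf e$ is the sure event.*

We write $\pi(p)=(p\restriction C)_C$ for the family of cluster marginals of a table $p$ on $\mathbf V$.

## 3 FROM CLUSTER TABLES TO JOINT DISTRIBUTIONS

In this section, we fix a consistent family of distributions $q$ and select a joint for it. Let $f(t)=t-t\ln t$, with $f(0)=0$. This function is continuous on $[0,1]$. It is also strictly increasing there, because $f'(t)=-\ln t$.

**Definition 2 (packing).** *A* packing *of $q$ is a table $p$ on $\mathbf V$ such that $p\restriction C\le q_C$ entrywise for every cluster $C$. A packing is* optimal *if, among all packings, it maximizes*

$$\Phi(p)=\sum_\omega f\big(p(\omega)\big).$$

Every packing has total mass at most $1$. The packings thus form a closed bounded set, and this set contains the zero table. Since $\Phi$ is continuous, an optimal packing exists. It has the two properties that we need.

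**Proposition 1 (marginals).** *If $T$ has the running-intersection property, then every optimal packing $p$ of $q$ satisfies $\pi(p)=q$.*

**Proposition 2 (independence).** *Every optimal packing satisfies every separator-entailed assertion.*

Each proposition follows from one move that would otherwise increase $\Phi$. For the first, unused capacity in one cluster leads along the tree to a single entry of $p$ that can be raised. For the second, a violated assertion gives a $2\times2$ subtable in which mass can be moved from one diagonal to the other.

**Example 1.** *Take the clusters $\{X_1,X_2\}$ and $\{X_2,X_3\}$, and let both tables force $X_2=1$ and make the other atom a fair coin. A packing vanishes on $X_2=0$. On $X_2=1$, it is a $2\times2$ matrix with row and column sums at most $1/2$. The two moves act as follows:*

$$\begin{pmatrix}0&0\\0&0\end{pmatrix}\ \xrightarrow{\ \text{raise twice}\ }\ \begin{pmatrix}1/2&0\\0&1/2\end{pmatrix}\ \xrightarrow{\ \text{exchange}\ }\ \begin{pmatrix}1/4&1/4\\1/4&1/4\end{pmatrix}.$$

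*The values of $\Phi$ are $0$, $1+\ln2$ and $1+\ln4$, respectively. The second table has the required marginals, and the third also satisfies $(X_1\perp\!\!\!\perp X_3\mid X_2)$.*

## 4 EXACT INFERENCE FROM OPTIMAL PACKINGS

The two propositions give the theorem of Anonymous (2026) under its original four hypotheses.

**Theorem 1 (exactness).** *Consider an LCN, in particular any chain-graph LCN, with $G^*$ and $T$ as in Section 2.2. Suppose that:*

- (H1) *$T$ has the running-intersection property;*
- (H2) *all sentences are hosted;*
- (H3) *each assertion is hosted or separator-entailed;*
- (H4) *one cluster contains the query atom and all evidence atoms.*

*Then $\mathcal G=\pi(\mathcal D_{\rm LCN})$, and*

$$\{\rho_a(q):q\in\mathcal G,\ q_{C_a}(\mathbf e)>0\}=\{P(a\mid\mathbf e):p\in\mathcal D_{\rm LCN},\ P(\mathbf e)>0\}.\tag{4}$$

*Hence the global infimum and supremum of the CJT program are the lower and upper probabilities of the query. For every $\varepsilon>0$, equation (4) also holds with "$\ge\varepsilon$" in place of "$>0$" on both sides.*

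**Remark 1 (evidence floor).** The implementation of CJT encodes the objective by a variable $t$ with $t\,q_{C_a}(\mathbf e)=q_{C_a}(a\wedge\mathbf e)$, and it imposes $q_{C_a}(\mathbf e)\ge\varepsilon$. By the last claim of Theorem 1, it optimizes exactly over the members of $\mathcal D_{\rm LCN}$ with $P(\mathbf e)\ge\varepsilon$. It is therefore exact over all of $\mathcal D_{\rm LCN}$ whenever the floor excludes no member. The original theorem carries the same qualification (Anonymous, 2026, Remark 6).

## 5 COMPARISON WITH THE GLUING PROOF

The simplest earlier argument that we know is the gluing proof, of which Budroni et al. (2016, Section IV) give a compact account. It attaches the clusters one at a time, multiplying the current joint by $q_C/(q_C\restriction S)$, where $S$ is the separator between $C$ and the clusters already attached. Table 1 lists what each proof has to do.

| Task | Gluing proof | Packing proof |
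|---|---|---|
| Obtain a joint | Build a sequence of joints from conditional distributions | Take a maximizer |
| Handle null separator cells | Adopt a convention and check it in the marginal computations | Not needed |
| Establish the marginals | Verify at each attachment that both the old joint and the new table are recovered | Pick one state per cluster and raise one entry |
| Establish independence | Show that the joint factorizes, then derive the Markov property from the factorization | Exchange mass among four entries, then sum |

Table 1: The steps of the two proofs.

The simplification is in the objects and cases that a reader must follow, rather than in the line count, since a terse gluing proof is also short. Our proof has one joint table and never divides by a marginal. Its pass through the tree carries a single truth assignment instead of a distribution, and its independence step does not use the tree at all. In return, it uses compactness and a derivative, and it gives no formula for the joint. Neither Theorem 1 nor the CJT algorithm needs such a formula.

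## 6 RELATED WORK

The CJT program and Theorem 1 are due to Anonymous (2026), and we retain that paper's division of the proof into projection and reconstruction. The extension of consistent marginals on a junction tree goes back to Vorob'ev (1962) and Kellerer (1964). Its Markov form is developed by Dawid & Lauritzen (1993) and Lauritzen (1996). It is classical that this extension maximizes entropy; Lauritzen & Zwiernik (2026) recall the fact and study its quantum analogue.

Both of our moves have precedents. The closest to Proposition 2 is the maximum entropy method as presented by Csirmaz (2025, Section 7), which obtains conditional independences by maximizing entropy over the joints that share certain marginals with a given one. The four-entry exchange is the basic move on contingency tables (Diaconis & Sturmfels, 1998), and the description of independence by vanishing minors is standard (Geiger et al., 2006).

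The walk in Proposition 1 is the backtrack-free search used for tree-structured constraints and acyclic databases (Freuder, 1982; Beeri et al., 1983). It also appears in proofs that linear relaxations are tight on trees (Savchynskyy, 2019, Section 6.3). Filling unused capacity is the idea behind the northwest corner rule, which Atserias & Kolaitis (2023) use to join tables without division. The functional $\Phi$ and marginal inequalities both occur in entropic partial transport (Benamou et al., 2015).

Our contribution is to combine these ideas so that a single optimization problem, feasible for a trivial reason, proves both existence and independence. We do not know of an earlier proof arranged in this way.

## 7 CONCLUSION

We gave a self-contained proof that CJT is exact. Every feasible family of cluster tables has an optimal packing, and two elementary moves show that this packing is a distribution of the LCN with exactly those tables as marginals. The cluster program and the full program therefore attain the same query values.

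## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

The *slacks* $r_C=q_C-p\restriction C$ are nonnegative. They satisfy (3), because both $q$ and $\pi(p)$ do. Suppose that some state of some cluster has positive slack. Choose that state, and root $T$ at that cluster.

Moving away from the root, choose for each cluster a state of positive slack that agrees with its parent's chosen state on their common atoms. Such a state exists: the parent's states with these common values have positive total slack, so by (3) the child's do too.

By the running-intersection property, all chosen states that involve a given atom assign it the same value. They are therefore the restrictions of one state $\omega$ of $\mathbf V$. Raising $p(\omega)$ by the smallest of the chosen slacks gives another packing. Since $f$ is strictly increasing on $[0,1]$, this packing has a larger value of $\Phi$, a contradiction. Hence all slacks vanish. $\square$

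### A.2 PROOF OF PROPOSITION 2

Let $p$ be an optimal packing, and let $S$ separate $X$ from $Y$ in $G^*$. Let $U\supseteq X$ be the set of atoms reachable from $X$ in $G^*-S$, and let $W=\mathbf V\setminus(U\cup S)\supseteq Y$. No edge joins $U$ to $W$, so every cluster lies in $U\cup S$ or in $W\cup S$.

Fix a state $\mathbf s$ of $S$, and form the matrix $M_{ij}=p(U{=}i,\,W{=}j,\,S{=}\mathbf s)$. Any change to $M$ that preserves its row and column sums preserves all cluster marginals. We claim that

$$M_{ij}\,M_{i'j'}=M_{ij'}\,M_{i'j}\qquad\text{for all }i,i',j,j'.\tag{5}$$

If this fails, then $i\ne i'$ and $j\ne j'$. Interchanging $j$ and $j'$ if necessary, we may assume that the left side is larger, so both of its factors are positive. Subtract $t$ from the two entries on the left and add $t$ to the two on the right. For small $t\ge0$, the result is a packing. Its value of $\Phi$ is continuous in $t$, and for all small $t>0$ it has derivative

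$$\ln\big[(M_{ij}-t)(M_{i'j'}-t)\big]-\ln\big[(M_{ij'}+t)(M_{i'j}+t)\big]>0.$$

This contradicts optimality and proves (5).

Now sum (5) over all $i$ extending $\mathbf x$, all $j$ extending $\mathbf y$, and all $i'$ and $j'$. The result is $P(\mathbf x,\mathbf y,\mathbf s)\,P(\mathbf s)=P(\mathbf x,\mathbf s)\,P(\mathbf y,\mathbf s)$, which is (2). $\square$

### A.3 PROOF OF THEOREM 1

Every probability in a hosted constraint is that of an event over the atoms of its host $C$. The constraint therefore holds for a distribution $p$ if and only if it holds for $p\restriction C$.

*Projection.* Let $p\in\mathcal D_{\rm LCN}$. Its cluster marginals satisfy (3), since both sides equal $p\restriction(C\cap D)$. They also satisfy the hosted constraints. Thus $\pi(p)\in\mathcal G$.

*Reconstruction.* Let $q\in\mathcal G$, and let $p$ be an optimal packing of $q$. By (H1) and Proposition 1, $\pi(p)=q$. Hence $p$ has mass $1$ and satisfies every constraint imposed by the program. By (H2) and (H3), the remaining constraints are separator-entailed assertions, and these hold by Proposition 2. Thus $p\in\mathcal D_{\rm LCN}$, which proves $\mathcal G=\pi(\mathcal D_{\rm LCN})$.

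*Objective.* By (H4), whenever $q=\pi(p)$ we have $q_{C_a}(\mathbf e)=P(\mathbf e)$ and $q_{C_a}(a\wedge\mathbf e)=P(a\wedge\mathbf e)$. Corresponding points therefore have the same evidence probability and, when it is positive, the same query value. This gives (4), both with "$>0$" and with "$\ge\varepsilon$". $\square$
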